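# Solving Linear Cost Dynamic Lot Sizing Problems with Backorders in O(n (log log n)²) Expected Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the n-period dynamic lot sizing problem with linear costs and with capacities on production, inventory and backorders. Ahuja and Hochbaum solved this problem in O(n log n) time. We give a randomized algorithm that always finds an optimal solution and runs in O(n (log log n)²) expected time, using only unit-cost additions, subtractions and comparisons on the data. If the data are integers with a polylogarithmic number of bits, the expected time is O(n log log n). Both bounds extend to convex piecewise linear production, holding and backordering costs on bounded intervals, with n replaced by the total number of pieces and breakpoints.

## 1. Introduction

This paper concerns the lot sizing model of Wagner and Whitin [1958] with capacities and without set up costs. In period t = 1, …, n there is a demand $d_t$, an amount $x_t$ is produced, and a net inventory $I_t$ is left over. A negative net inventory represents backorders. The problem is

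$$\min \sum_{t=1}^n \big(f_t(x_t)+h_t(I_t)\big)\quad\text{subject to}\quad I_t=I_{t-1}+x_t-d_t,\quad 0\le x_t\le u_t,\quad -b_t\le I_t\le a_t, \tag{1}$$

where $I_0=0$ and $a_n=b_n=0$. We assume that the bounds are finite and that $f_t$ and $h_t$ are convex and piecewise linear, each given by its pieces in order. Let N be the total number of pieces of the $f_t$ plus the total number of breakpoints of the $h_t$, counting the endpoints of their domains.

In the *linear cost* problem, each period has a nonnegative demand and nonnegative unit costs for production, holding and backordering, so that N ≤ 4n. In this case an infinite capacity can be replaced by the total demand. Problem (1) is a minimum cost flow problem: $x_t$ is the flow from a source node to node t, and $I_t$ is the signed flow from node t to node t+1.

Our main result is a randomized algorithm that solves (1), or reports that it is infeasible, in O(N (log log N)²) expected time. For integer data with $(\log N)^{O(1)}$ bits, the expected time is O(N log log N). Only the running time is random. We charge unit time for adding, subtracting or comparing data values, for the usual operations on indices, and for drawing a random index.

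Ahuja and Hochbaum [2008] solve the linear cost problem in O(n log n) time by successive shortest paths and dynamic trees. To our knowledge, this is the best previous bound for the capacitated problem with backorders, for deterministic or randomized algorithms. Bounds of the same order were obtained by Booth and Tarjan [1993] for flows in series-parallel networks, and by Tseng and Luo [1996] for nested sums and infimal convolutions of convex piecewise linear functions.

More is known in two special cases. Orlin and Vaidyanathan [2013] treat flows on a line with unbounded, linearly priced node excesses, which corresponds to uncapacitated production. Their running time is O(nα(n)) plus the time to sort n numbers, where α is the inverse Ackermann function. When there are no backorders, linear holding costs can be absorbed into the production costs. The dual is then a total variation problem on a path, which Kolmogorov et al. [2016] solve in O(n log log n) time. We claim no improvement for this second case. Their method searches the explicit list of adjusted production costs. With backorders there is no such list, because the cost of passing between two periods depends on the unknown sign of the inventory.

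Our algorithm tests a production cost and an inventory breakpoint together. A test locates the optimal solution relative to one of the two, although we cannot choose which. Section 2 sets up the optimality conditions. Section 3 shows that a sparse random sample of tests decides almost all the others. It uses this to solve problems in which the two kinds of undecided quantities seldom alternate along the horizon. Section 4 reduces the general problem to that case. The pairing of tests is in the spirit of the prune-and-search method of Megiddo [1984], and the sampling is in the spirit of Floyd and Rivest [1975] and Clarkson [1995].

## 2. Dynamic Lot Sizing with Backorders in O(N log N)

This section recovers the known time bound in a form that we can use on small subproblems.

### 2.1 The Optimality Conditions

Let M be one plus the sum of the absolute values of all slopes in (1). We extend each $h_t$ to the real line, with slope −M to the left of its domain and slope M to the right, and drop the inventory bounds.

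If (1) is feasible, then every optimum of the relaxed problem obeys the dropped bounds. To see this, regard $I_n$ as a flow back to the source, and suppose that a relaxed solution violates a bound. The circulation leading from it to a feasible solution decomposes into conformal cycles, and one of these contains the violated arc. A small push along this cycle saves M per unit on that arc. It increases no violation, so it costs less than M per unit on the other arcs together. Hence it suffices to solve the relaxed problem and check the bounds.

We express the optimality conditions by a *chain* of elements 1, …, N, where element i lies between *positions* i−1 and i. Each position carries a *state* (s, p), which represents cumulative production and price. Element i has a *threshold* $\theta_i$, a *weight* $w_i>0$, and one of two types:

- A *P-element* has input p and adds its output to s.
- An *S-element* has input s and adds its output to p.

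The input coordinate is left unchanged. The output is 0 if the input is below $\theta_i$, is $w_i$ if the input is above $\theta_i$, and is any number in $[0,w_i]$ if the two are equal. We call the case that applies the *status* of the element. The element is *tight* in the case of equality and *slack* otherwise. A *trajectory* is a sequence of states obeying these rules. A *boundary condition* prescribes one coordinate at an end of the chain, and a *solution* is a trajectory that meets the conditions at both ends.

The chain for (1) lists the periods in order. Period t first contributes, for each piece of $f_t$ with slope c and length w, a P-element with threshold c + (t−1)M and weight w. It then contributes, for each breakpoint β at which the slope of the extended $h_t$ rises by w, an S-element with threshold $\beta+d_1+\dots+d_t$ and weight w. The boundary conditions are $s_0=0$ and $p_N=nM$.

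Given a solution, let $x_t$ be the total output of the P-elements of period t, and define $I_t$ by the balance equations. Let $y_t+(t-1)M$ be the price at the start of period t, and let $y_{n+1}=0$. The rules say that $y_t$ is a subgradient of $f_t$ on $[0,u_t]$ at $x_t$, and that $y_{t+1}-y_t$ is a subgradient of $h_t$ at $I_t$. The cost of any other relaxed solution, with inventories $I_t+\delta_t$, therefore exceeds that of (x, I) by at least

$$\sum_{t=1}^n \big(y_t(\delta_t-\delta_{t-1})+(y_{t+1}-y_t)\delta_t\big)=y_{n+1}\delta_n-y_1\delta_0=0 .$$

Thus a solution of the chain solves (1).

### 2.2 Removing Ties

We compute with numbers a + kε, where a is real, k is an integer and ε is a positive infinitesimal. These are stored as pairs and compared lexicographically. Products occur only in the proofs, where they are taken as polynomials in ε. A number is *even* or *odd* according to the parity of k, and a state is even or odd if both its coordinates are.

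We add 2iε to $\theta_i$ and 2(N+1)ε to the right boundary value. Setting ε = 0 in a solution of the perturbed chain gives a solution of the original chain.

By an *instance* we mean a chain with a boundary condition at each end and the following properties:

1. The weights are real.
2. The thresholds and the two boundary values are even and have pairwise distinct coefficients of ε.
3. There is a solution whose states are even.

Property 3 is verified for the perturbed chain in Section 2.3.

Let (Δs, Δp) be the difference of two trajectories. Since outputs are monotone in inputs, the following holds.

> **(Monotonicity)** At a P-element, Δp is unchanged; Δs cannot decrease if Δp > 0 and cannot increase if Δp < 0. At an S-element the same holds with s and p exchanged. In particular, ΔsΔp is nondecreasing along the chain.

For two solutions of an instance, ΔsΔp vanishes at both ends and hence everywhere. Suppose that [a, b] is a maximal interval of positions on which Δs ≠ 0. On this interval Δp = 0. Each S-element in it gives the same output for two different inputs, so that output is 0 or $w_i$. Hence $p_b-p_a$ is real.

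If a = 0, then $p_a$ is the left boundary value. Otherwise element a is a P-element giving different outputs for the same input, so $p_a=\theta_a$. Likewise, $p_b$ is either $\theta_{b+1}$ or the right boundary value. This contradicts property 2. Therefore Δs = 0 everywhere, and by symmetry Δp = 0 everywhere. We denote the unique solution by z. From now on, the status of an element means its status in z unless we say otherwise.

Two operations turn an instance into smaller instances without changing the remaining statuses.

- We may *delete* a slack element of known status. Its output is subtracted from all later thresholds and boundary values that refer to its output coordinate.
- We may *cut* at a tight element i. The element is removed, and the equation "input = $\theta_i$" becomes a boundary condition for each of the two sides.

If all statuses are known, we can cut at every tight element. In each resulting instance all outputs are known and real. By property 2, its two boundary conditions concern different coordinates, and so they determine all its states. We have shown the following.

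**Lemma 1.** *An instance has a unique solution, which can be computed in linear time from the statuses of its elements.*

### 2.3 Shots and Staircases

A coordinate of an odd state never equals a threshold, and adding real weights keeps the state odd. An odd state at any position therefore extends uniquely, forward and backward, to a trajectory of odd states. We call this trajectory its *shot*.

Backward computations reduce to forward ones. Let $W_j$ be the total weight of the P-elements after position j. Read from right to left, the states $(s_j+W_j,\,-p_j)$ form a trajectory of a chain with the same types and weights. Its thresholds are $-\theta_i$ for P-elements and $\theta_i+W_i$ for S-elements.

Consider r consecutive elements, numbered 1, …, r, and a horizontal or vertical line Λ with an even coordinate. Here s is the horizontal axis. Let $\Gamma_j$ be the set of states at position j from which some trajectory reaches Λ at position r. We claim that $\Gamma_j$ is a *staircase*: a path with even corners that runs east and south and begins and ends with a ray.

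This is true of $\Gamma_r=\Lambda$. If i is a P-element, we obtain $\Gamma_{i-1}$ from $\Gamma_i$ by moving the part above height $\theta_i$ west by $w_i$, and extending the part at height $\theta_i$, if any, west by $w_i$. This adds at most two corners. The element acts as a translation on every other horizontal line. Hence an odd state lies on the northeast side of $\Gamma_{i-1}$ exactly when its successor lies on the northeast side of $\Gamma_i$. The case of an S-element is symmetric.

Following the idea of Booth and Tarjan [1993], we keep the corners in order in a balanced search tree, with coordinates stored relative to the parent. Searching by either coordinate, inserting a corner, and translating a prefix or suffix each take O(log r) time. Path copying (Driscoll et al. [1989]) retains all the versions $\Gamma_j$ within the same bounds.

To solve an instance, let Λ be its right boundary condition, and choose an even point of $\Gamma_0$ that meets the left condition. The successors of an even point of $\Gamma_{i-1}$ form a point or an axis-parallel segment with even ends. This set meets $\Gamma_i$, and one search finds an even point of the intersection. Repeating this step yields z. For the perturbed chain of Section 2.2, Λ is horizontal and both rays remain horizontal under the updates. So $\Gamma_0$ meets the line s = 0, and the same construction proves property 3.

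**Theorem 1.** *An instance with r elements can be solved in O(r log r) time. Moreover, given r consecutive elements and an even horizontal or vertical line at either end, O(r log r) preprocessing time suffices to answer the following query in O(log r) time: for an odd state at any of their positions, on which side of the line does its shot pass?*

## 3. Solving Instances with Few Runs

A *run* is a maximal sequence of consecutive elements of the same type. In this section we obtain a faster algorithm for instances with few runs. Throughout, N is the size of the original chain, which we may take to be at least 4, and

$$\lambda=\lceil\log_2N\rceil,\qquad L=\lambda^6 .$$

### 3.1 Answering Probes by Sampling

A *probe* is an odd state at a given position. An *answer* to a probe names one of the two coordinates and says whether the probe is above or below z in that coordinate. The *test values* of element i are $\theta_i-\varepsilon$ and $\theta_i+\varepsilon$. Comparing the input of element i in z with both test values determines its status.

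Let (Δs, Δp) be a shot minus z. Both differences are odd and hence nonzero. By monotonicity, the sign pairs (+,+) and (−,−) persist once they appear. Only one coordinate changes at a time, so a pair (+,−) or (−,+) at some position must also hold at all earlier positions. Suppose now that we know one sign at each end of an interval of positions.

- At the left end, knowing Δp > 0 or Δs < 0 excludes (+,−) on the whole interval. Knowing Δp < 0 or Δs > 0 excludes (−,+).
- At the right end, knowing Δp > 0 or Δs > 0 excludes (−,−) on the whole interval. Knowing Δp < 0 or Δs < 0 excludes (+,+).

The two pairs that remain agree in one coordinate. We thus obtain one of the four inequalities Δp > 0, Δp < 0, Δs > 0, Δs < 0, valid on the whole interval. We call it the *label* of the shot on that interval.

Let an instance be divided into consecutive *blocks*, and let Q be a multiset of probes, each assigned to a block containing its position. We build a balanced binary tree whose leaves are the blocks. A node v covers an interval of positions and a multiset $Q_v$ of probes. The *split position* of an internal node is the position at which its children meet.

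We compute at each block boundary a *box*: an open axis-parallel rectangle, possibly unbounded, that contains the state of z. A probe of $Q_v$ *escapes* v if its shot lies outside the boxes at both ends of v. In that case we know a sign at each end, and the shot has a label on v. If several signs are known, we choose by a fixed rule.

```
procedure Sample-Boxes(Q, k);
begin
    at each end of the instance, with boundary value γ, let the box be
        the strip γ − ε < prescribed coordinate < γ + ε;
    for each internal node v with Q_v nonempty do
        draw k independent uniform samples from Q_v;
    compute the shot of each sample at the two ends and
        at the split position of its node;
    for each internal node v, parents before children, do
    begin
        label the samples of v that escape v;
        let the box at the split position be the intersection of
            the open half-planes in which these labels place z;
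    end;
end;
```

Note that all samples are drawn, and all shots computed, before any label is needed. A probe that escapes its own block is answered by its label. We call the other probes *lost*.

The two initial strips contain no odd state, so every probe escapes the root. A lost probe therefore escapes some internal node v but not the child of v to which it belongs. Its shot must then pass through the box at the split position of v.

Fix the samples of the proper ancestors of v. This fixes which probes escape v, and their labels. List those with label Δp > 0 in nondecreasing order of p at the split position. The i-th of them lies in the new box only if none of the first i is sampled at v. The expected number in the box is thus at most

$$\sum_{i=1}^{|Q_v|}\Big(1-\frac{i}{|Q_v|}\Big)^k\le\frac{|Q_v|}{k+1}.$$

The other three labels are symmetric, and each probe belongs to at most λ internal nodes. Summing over v gives the following lemma.

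**Lemma 2.** *Every answer obtained from Sample-Boxes is correct, and the expected number of lost probes is at most 4λ|Q|/k. At most kλ sampled shots have to be followed through any one block.*

### 3.2 Searching the Runs

Consider an instance with N′ ≤ N elements and ρ runs. We divide each run into *pieces* of at most L elements, obtaining μ ≤ ρ + N′/L pieces. The elements of a run share their input, so their order does not affect their statuses. We sort each piece by threshold and store the partial sums of its weights, in O(N′ log L) total time. A shot can now cross a piece in either direction in O(log L) = O(λ) time.

Suppose that we have at most μ probes, located at piece boundaries. We apply Sample-Boxes with the pieces as blocks and k = 8λ, and then test each probe against the boxes of its own piece. This takes O(μλ³) time. We repeat with the lost probes until none remain. By Lemma 2, the expected number left after t repetitions is at most $\mu2^{-t}$. Hence all probes are answered in O(λ) expected repetitions and O(μλ⁴) expected time.

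The algorithm works in *stages*. A stage pairs the first run with the second, the third with the fourth, and so on. At the position between two paired runs, one coordinate of z is the input of the first run and the other is the input of the second. Call a test value *open* if the answers obtained for its run in this stage do not yet determine its comparison with the input. The open values of a piece form an interval of its sorted list.

In each run we take the median open value of every piece that has one, weighted by the number of open values in the piece. We then select the weighted median of these values, as in Frederickson and Johnson [1982]. At least a quarter of the open values of the run are no larger than the selected value, and at least a quarter are no smaller. The selections take O(μλ) time by sorting.

The values selected in two paired runs form a probe at the position between them. Whichever coordinate its answer names, one of the two runs loses at least a quarter of its open values. We answer the probes of all pairs together, and retire a pair when one of its runs has no open values. All pairs retire within O(λ) steps, so a stage takes O(μλ⁵) expected time.

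We now know all statuses in one run of each pair. That run has at most one tight element, because its thresholds are distinct. We delete its slack elements and cut at its tight element, if any. With one additive offset stored per piece, this takes O(μ) time plus constant time per removed element. The resulting instances have disjoint pieces and at most ⌈ρ/2⌉ runs each, and we treat them recursively. After at most λ levels, every instance has at most one run.

An instance with one run is solved in linear time. If a boundary condition prescribes the input, the statuses follow by comparison. Otherwise the two conditions prescribe the total output, which is not real. The tight element is then the first, in threshold order, at which the cumulative weight exceeds this total. It is found by linear-time weighted selection (Cormen et al. [2001]). The total expected time is O(N′ log L + μλ⁶), and L = λ⁶. This establishes the following theorem.

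**Theorem 2.** *An instance with N′ ≤ N elements and ρ runs can be solved in O(N′ log log N + ρ log⁶ N) expected time.*

## 4. The O(N (log log N)²) Lot Sizing Algorithm

It remains to reduce the number of runs by a factor of order L. We do so with a single call to Sample-Boxes. Following the sampled shots one at a time would be too slow, so we first show how to follow them together.

### 4.1 Computing Many Shots at Once

Suppose that K ≥ 2 odd states at one position are to be moved forward through r elements.

For any two shots, the pair (sign Δs, sign Δp), with zero counted as a sign, changes at most twice. Indeed, if their inputs to an element are equal, then so are their outputs, and nothing changes. If the inputs differ, any change in the sign pair changes the sign of ΔsΔp, and this product is nondecreasing. Thus there are at most K² elements at which the relative order of the shots changes in either coordinate.

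We divide the elements into *segments* of K elements, the last possibly shorter. At the start of a segment we sort the states into an s-list and a p-list. We then simulate the segment as though both lists stayed sorted. For a P-element, a binary search for its threshold selects a suffix of the p-list, and we add the weight to the s-coordinates of that suffix. S-elements are symmetric.

The additions to suffixes of a list are recorded in a balanced binary tree over its ranks. Each node holds the total weight of the additions whose suffix begins in its range. An addition, or the reading of one coordinate, takes O(log K) time. An element therefore takes O(log² K) time.

At the end of the segment we read all coordinates and *accept* if both lists are still sorted. In the simulation, correct or not, s-coordinates are increased only on suffixes of one fixed list. The difference between the s-coordinates of two given states therefore changes monotonically, and the same holds for p. So lists that are sorted at both ends of the segment were sorted throughout. Every search was then correct, and an accepted simulation is exact.

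If we reject, we recompute the segment directly in O(K²) time. In a segment where no sign pair of the true shots changes, the simulation is exact by induction, and it is accepted. There are thus at most K² rejections, and the total time is O(r log² K + K⁴).

**Integer data.** Suppose now that the weights and the real parts of all coordinates along the shots are integers of absolute value at most V, where V ≥ 2. We use a stricter test and a faster search. We accept only if every gap between neighbors in either list has changed by at most half its initial size. As the simulated gaps change monotonically, this condition then holds throughout the segment.

We describe the search in the s-list. Let $\sigma_1\le\dots\le\sigma_K$ be its initial values, and let π(i) be the rank of its i-th state in the p-list. Let A(m) be the total added so far to the state of p-rank m. Then A is nondecreasing, and the current i-th value is $\sigma_i+A(\pi(i))$. If m lies between π(i) and π(i+1), then A(m) lies between A(π(i)) and A(π(i+1)). Under the gap condition, it follows that

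$$\sigma_i+A(\pi(i))\;\le\;\tfrac12(\sigma_i+\sigma_{i+1})+A(m)\;\le\;\sigma_{i+1}+A(\pi(i+1)). \tag{2}$$

Comparing a threshold θ with the middle expression shows either that states 1, …, i are below θ, or that states i+1, …, K are above θ. We double both sides to avoid the division.

The search maintains the interval J of unclassified indices and a node of the tree over p-ranks whose range contains π(J). Let m be the last rank of the left child of this node. By keeping the total of the additions that begin to the left of the node, we have A(m) in constant time. Let c be the middle index of J. Let J′ be the maximal subinterval of J around c whose p-ranks lie in the same child as π(c). We find J′ in constant time from a table indexed by c and depth, which is built in O(K log K) time per segment.

At each end of J′ that is not an end of J, the two neighboring p-ranks lie in different children, so (2) applies. At most two comparisons therefore have one of two outcomes. Either J shrinks to one side of J′, which halves it, or J shrinks to J′, and we descend to the child. When |J| ≤ 1 we finish by reading a coordinate. The search always returns a suffix in O(log K) time, and the suffix is correct while the gap condition holds. Hence an accepted simulation is again exact.

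A segment is now rejected only if, for two true shots, Δs or Δp departs from its initial value by more than half its absolute value. Fix the two shots and consider Δs. The chain splits into at most three intervals with constant sign pair, and |Δs| is monotone on each. In a segment that lies within such an interval and contains such a departure, the absolute value of the real part of Δs changes. It either leaves zero, or is multiplied by at least 3/2, or is multiplied by at most 1/2. Being an integer bounded by 2V, it can do so only O(log V) times. The same holds for Δp, so there are O(K² log V) rejections.

**Lemma 3.** *K odd states can be moved forward or backward through r elements in O(r log² K + K⁴) time. If the weights and the real parts of the coordinates along the shots are integers of absolute value at most V, then O(r log K + K⁴ log V) time suffices.*

### 4.2 Reducing the Number of Runs

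We divide the chain into *groups* of L consecutive elements, the last possibly shorter. In each group we try to determine enough statuses that the remaining elements all have the same type. The probes needed for this depend on earlier answers, whereas Sample-Boxes needs its probes in advance. We therefore begin by constructing a short list that contains every probe a group may need.

A *pattern* of h consecutive elements is the vector of their outputs along some trajectory on which all of them are slack. The states reached with a given pattern form an open rectangle, since each element intersects the current set with a half-plane and then translates it.

Suppose that the patterns of the first t elements are known, and that the next element is a P-element with threshold θ. The other case is symmetric. A pattern has two extensions only if its rectangle meets the line p = θ. Take two such trajectories, ending at (s, θ) and (s′, θ) with s ≤ s′. Backward induction gives $s_j\le s'_j$ and $p_j\ge p'_j$ at all earlier positions j. Hence each of the t outputs changes at most once as we move along the line, and at most t+1 patterns meet it. It follows that h elements have at most 1 + h(h+1)/2 patterns. By maintaining their rectangles, we can list the totals that they add to the two coordinates in O(h³) time.

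Now take elements i < j of opposite types in a group, and a pattern of the elements strictly between them. Let o be the total that this pattern adds to the input coordinate of i. We form four probes at position j−1:

$$\text{input coordinate of } i=\theta_i\pm\varepsilon+o,\qquad \text{input coordinate of } j=\theta_j\pm\varepsilon. \tag{3}$$

If z has this pattern, then an answer to such a probe decides either a test value of i or a test value of j. A group has at most F = 2L⁴ probes of the form (3), and they can be listed in O(L⁵) time. We pad each list with arbitrary probes in the group to length exactly F, and let Q be the multiset union of the lists. We never construct Q. To draw a sample, we choose a group, generate its list, and choose an entry.

The blocks will be unions of groups. After Sample-Boxes has been applied to Q, we process each group as follows. An element is *settled* when both its test values have been decided.

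```
procedure Reduce-Group;
begin
    STACK := empty;
    for each element j of the group, from left to right, do
    begin
        while j is unsettled, STACK is nonempty, and its top
              element i differs from j in type do
        begin
            form the probe (3) from an undecided test value of i, one
                of j, and the outputs in z of the elements between them;
            if the probe is lost then return "failed";
            record the answer;
            if i or j is settled and tight then return "cut" at it;
            if i is settled then pop i;
        end;
        if j is unsettled then push j;
    end;
    return "complete";
end;
```

All elements on the stack have the same type. All elements strictly between the top of the stack and j are settled and slack. Their outputs in z are therefore known and form a pattern, so every probe that is asked belongs to Q. We form it in constant time by storing, with each stack entry, the total outputs of the settled elements that follow it up to the next entry. Each answer decides a new test value, so a group asks O(L) probes.

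When all groups have been processed, we delete the settled elements of the complete groups and make the reported cuts. A complete group then contributes at most one run. A group can fail only if its list contains a lost probe.

### 4.3 Complexity Analysis

We set k = λFL and K = kλ. For general data, the block length is r = LK⁵.

For integer data with $(\log N)^{O(1)}$ bits, the thresholds and weights also have $(\log N)^{O(1)}$ bits. So do the coordinates along the sampled shots, whose real parts are signed sums of O(N) thresholds and weights. (We give padding probes real part zero.) Lemma 3 then applies with $\log V=(\log N)^{O(1)}$, and we take r = LK⁵⌈log₂ V⌉. In both cases log K and log r are O(log log N).

```
algorithm Lot-Sizing-With-Backorders;
begin
    construct the perturbed chain of Section 2;
    if N ≤ r then solve it by Theorem 1
    else begin
        divide the chain into blocks of r elements;
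        apply Sample-Boxes(Q, k), computing the shots by Lemma 3;
        apply Reduce-Group to every group, then delete and cut;
        for each resulting instance do
            if it spans at most L² original elements
            then solve it by Theorem 1 else solve it by Theorem 2;
    end;
    recover z by Lemma 1, set ε := 0, and compute (x, I);
    if I obeys its bounds then return (x, I) else return "infeasible";
end;
```

Every answer is correct whatever samples are drawn, so the algorithm is always correct. If N ≤ r, it takes O(N log r) time. Otherwise there are O(N/r) blocks, and we bound the work in four parts.

**Drawing the samples.** There are O(kN/r) samples, each generated in O(L⁵) time. Since kL⁵ ≤ r, this takes O(N) time.

**Computing the shots.** We make one forward and one backward sweep, carrying each sample from its own position to the ends of its node. We record the states at block boundaries. At most K shots are needed in a block. We divide the block at their starting positions and apply Lemma 3 to each of the at most K+1 parts. A block thus costs O(r log² K + K⁵), or O(r log K + K⁵ log V) for integer data. By the choice of r, the totals are O(N log² K) and O(N log K), respectively.

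**Processing the groups.** The two boxes of a block have at most eight finite sides, all with odd coordinates. An odd state lies on or beyond such a side exactly when it lies strictly beyond the even line obtained by moving that side inward by ε. We preprocess the block for these lines by Theorem 1. In O(log r) time we can then tell whether a probe escapes the block and, if so, find its label. The groups ask O(N) probes altogether, so this part takes O(N log r) time.

**Solving the resulting instances.** Those that span at most L² original elements cost O(N log L) in total. Consider one that spans N′ > L² original elements and contains g failed groups. It has at most two partial groups and at most N′/L + 1 complete groups. Its number of runs is therefore at most

$$2L+N'/L+1+gL\;\le\;4N'/L+gL .$$

By Lemma 2, the expected total number of failed groups is at most

$$\frac{4\lambda F\lceil N/L\rceil}{k}\le\frac{8N}{L^2}.$$

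Hence these instances have at most 12N/L runs in expectation. Since L = λ⁶, Theorem 2 solves them all in O(N log log N) expected time.

Adding the four parts gives our main result.

**Theorem 3.** *Problem (1), with finite bounds and convex piecewise linear costs, can be solved or shown to be infeasible by an always correct randomized algorithm in O(N (log log N)²) expected time. If the demands, bounds, breakpoints and slopes are integers with $(\log N)^{O(1)}$ bits, the expected time is O(N log log N). In particular, the linear cost capacitated lot sizing problem with backorders can be solved in O(n (log log n)²) expected time, and in O(n log log n) expected time for integer data with $(\log n)^{O(1)}$ bits.*

For real data, the computation of shots in Lemma 3 is the only step whose bound exceeds O(N log log N). We leave open whether the bounds of Theorem 3 can be attained deterministically, and whether the problem with backorders can be solved in linear time.
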